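# Two Rollouts Suffice: Iterative Regret-Minimization Fine-Tuning Learns FTRL from Finite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Regret-Minimization Fine-Tuning (Iterative RMFT) repeatedly trains a model on its own lowest-regret trajectories. Park, Chen, Ozdaglar and Zhang (2025) showed that linear attention implements Follow-the-Regularized-Leader (FTRL) when it is fitted, with infinite data, to the best fixed policy in hindsight. They proposed this fit as the limit of infinitely many rollouts. We analyze the iteration itself, with any number $L\ge2$ of rollouts per scenario. In the population setting, every iterate from the zero model is exactly FTRL. On the original training distribution, two rollouts with perturbations shared across rounds reach the stepsize $\Theta(1/\sqrt{Td})$ in $O(\sqrt d)$ iterations, whereas one iteration needs $e^{\Omega(d)}$ rollouts. With polynomially many scenarios and small perturbations, training reaches FTRL and stays near it, with worst-case regret $O(\sqrt{T(d+\log T)})$. With early stopping, FTRL is also recovered when the projection is part of the loss, on general convex policy sets. Finally, we show that the hindsight objective is the infinite-rollout limit for shared perturbations but not for independent ones, which learn nothing from centered i.i.d. Gaussian rewards.

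## 1. Introduction

A model can be trained to make sequential decisions without demonstrations from an expert algorithm. In Iterative RMFT (Park et al., 2025), the trainer samples $L$ trajectories on each of $M$ scenarios, keeps the $k$ with the lowest regret, fits the model to them, and repeats. In experiments with linear attention, the parameters approach those of FTRL.

Theorem 1 of Park et al. (2025) explains this through a single regression problem. The rewards are i.i.d. standard Gaussian, the policy set is a Euclidean ball, and the target is the best fixed policy in hindsight. Every population minimizer, once projected onto the ball, is FTRL with stepsize $\Theta(1/\sqrt{Td})$. However, this problem involves no sampling, selection or iteration, and its target is assumed rather than derived from the rollouts. This leaves a basic question: *Does the training loop itself, run with finitely many rollouts and scenarios, produce a no-regret algorithm?*

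We prove that it does, already for $L=2$, provided that the perturbation is shared across rounds or that each scenario has a random mean reward. If neither holds, the zero model never moves.

Specifically, selection adds a small drift in the direction of the cumulative reward, and projection onto the policy set pushes back once the outputs reach the boundary. The balance between these two effects sets the stepsize. The same restoring force removes the components of the model that FTRL does not use.

| Result | Rollouts $L$ | Scenarios $M$ | Projection in loss | Conclusion |
|---|---|---|---|---|
| Park et al. (2025) | $\infty$ (assumed target) | $\infty$ | No | One fit is FTRL |
| Theorem 1 | Any $L\ge2$ | $\infty$ | No | Every iterate is FTRL |
| Theorem 2 | Any $L\ge2$ | Polynomial | No | Iterates reach and stay near FTRL |
| Theorem 3 | Any $L\ge2$ | Polynomial | Yes | Near FTRL at a prescribed iteration |

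**Roadmap.** Sections 2 and 3 define the setting and the algorithm. Section 4 states the results, and Section 5 discusses their limitations. The proofs are in the appendices.

### 1.1 Related Work

**Regret-Based Training of Attention.** Park et al. (2024) obtained Euclidean FTRL from the population minimizers of a regret loss. Park and Ozdaglar (2026) placed a softmax inside that loss and found stationary points that implement smoothed fictitious play and the Blum–Mansour algorithm. Like the theorem of Park et al. (2025), these results concern a fixed population objective. Our objective changes at every iteration, because the model generates its own labels.

**Learning Algorithms from a Teacher.** Lee et al. (2023) and Lin et al. (2024) studied pretraining on optimal actions or expert trajectories. For linear attention, Yu et al. (2026) proved a finite-sample imitation guarantee, and Liang and Lai (2026) proved local convergence of gradient flow to a teacher's update. In our setting there is no teacher, and the supervision is a ranking of the model's own rollouts.

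**Self-Improvement and Selection.** Huang et al. (2024) and Liu et al. (2026) gave finite-sample analyses of fine-tuning on filtered responses. Their guarantees concern response quality, while ours concern the adversarial regret of a learned algorithm. The drift caused by ranking Gaussian perturbations on a linear function is classical in evolution strategies (Beyer and Schwefel, 2002), and Lemma 2 begins with that calculation. Exploration that persists through an episode is familiar in reinforcement learning (Plappert et al., 2018), as is the danger of imitating lucky trajectories (Paster et al., 2022).

## 2. Preliminaries

### 2.1 Online Learning and Regret

Let $d,T\ge2$. Write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\mathrm{Proj}$ for projection onto $\mathbb B$. Unless stated otherwise, the policy set is $\Pi=\mathbb B$; other radii follow by scaling. For rewards $R=(R_1,\dots,R_T)$ and policies $\pi_t\in\Pi$, put
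$$X_t=\sum_{\tau<t}R_\tau,\qquad S=\sum_{t=1}^TR_t,\qquad \mathrm{Regret}=\max_{\pi\in\Pi}\pi\cdot S-\sum_{t=1}^T\pi_t\cdot R_t .$$

FTRL with the $\ell_2$-regularizer and stepsize $\eta$ plays $\mathrm{Proj}_\Pi(\eta X_t)$. If $\Pi\subseteq R_\Pi\mathbb B$ and all $|R_t|\le\sqrt d$, then (Shalev-Shwartz, 2012)
$$\mathrm{Regret}\le R_\Pi^2/(2\eta)+\eta Td. \tag{1}$$
Worst-case regret always refers to rewards with $|R_t|\le\sqrt d$. The minimax order on $\mathbb B$ is $\sqrt{Td}$.

### 2.2 Linear Self-Attention

Let $\mathcal H$ be the linear space of models $g=(g_t)_{t\le T}$ of the form
$$g_t=\sum_{\tau<t}q(R_\tau),$$
where the *kernel* $q:\mathbb R^d\to\mathbb R^d$ is a polynomial of degree at most two. The model $\eta X$ implements FTRL.

The single-head class $\mathcal G_1$ of Park et al. (2025) has kernels
$$q(z)=(Vz+v_c)(Kz+k_c)^\top(Q\mathbf 1+q_c)=(Vz+v_c)(b\cdot z+\alpha),$$
where $b\in\mathbb R^d$ and $\alpha\in\mathbb R$ are arbitrary. It is a closed cone, as one sees by normalizing the second factor.

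A nonempty closed class $\mathcal G\subseteq\mathcal H$ has a *free linear head* if $sg+s'X\in\mathcal G$ for all $g\in\mathcal G$ and $s,s'\in\mathbb R$. One example is $\mathcal H$, which is realized by $d+1$ heads. Another is the class of kernels $\mathbf Azz^\top\mathbf b+\mathbf Cz+\mathbf d$ used in the proof of Park et al. (2025), which two heads can realize.

A model $g$ is *$\epsilon$-close to FTRL with stepsize $\eta$* if $|g_t-\eta X_t|\le\epsilon$ for every $t$ and every reward sequence with all $|R_\tau|\le\sqrt d$. Its projected policy then satisfies (1) with an extra term $\epsilon T\sqrt d$.

### 2.3 Training Scenarios

Fix $\beta\ge0$. A scenario has rewards
$$R_t=\mu+\xi_t,\qquad \mu\sim\mathcal N(0,\tfrac\beta TI),\quad \xi_t\sim\mathcal N(0,I),$$
with $\mu$ and the $\xi_t$ independent. The case $\beta=0$ is the distribution in the theorem of Park et al. (2025). Their experiments draw a random mean for each scenario, as we do when $\beta>0$. Constants $c,C$, and those hidden in $\asymp$, depend only on $\beta$.

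For random sequences $F,G$ in $\mathbb R^d$, set
$$\langle F,G\rangle=\frac1T\sum_t\mathbb E[F_t\cdot G_t],\qquad \|F\|^2=\langle F,F\rangle .$$

## 3. Iterative RMFT with Finitely Many Rollouts

Fix $1\le k\le L/2$, a noise level $\sigma>0$, and a class $\mathcal G$ that is either $\mathcal G_1$ or has a free linear head. Given the current model $g^n$, one iteration proceeds as follows.

1. Draw $M$ fresh scenarios. On each, generate the rollouts
$$y_{\ell,t}=\mathrm{Proj}\big(\mathrm{Proj}(g^n_t)+\sigma\varepsilon_{\ell,t}\big),\qquad \ell\le L,\ t\le T.$$
2. On each scenario, keep the $k$ rollouts with the lowest regret, breaking ties by index. These are the rollouts with the largest $\sum_tR_t\cdot y_{\ell,t}$.
3. Let $g^{n+1}$ be any $h\in\mathcal G$ minimizing the sum of $|h_t-y_{\ell,t}|^2$ over the kept data.

We write $M=\infty$ when Step 3 uses the expected loss. As in the earlier theorem, this loss omits the projection; Theorem 3 restores it.

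The vectors $\varepsilon_{\ell,t}$ are standard Gaussian, independent of $R$, and independent across rollouts. We consider two samplers.

- **Independent noise.** The vectors are also independent across rounds, as in Algorithm 2 of Park et al. (2025). Set $a=1/T$.
- **Shared noise.** Each rollout uses one vector in all rounds. Set $a=1$.

Theorems 1–3 hold for shared noise with $\beta\ge0$ and for independent noise with $\beta>0$. They use the quantities
$$J=\sqrt{\log(L/k)},\qquad \lambda_0=\sigma Ja,\qquad D=d+|\log\lambda_0|,\qquad \bar x=\sqrt{d/D}.$$
Here $\lambda_0$ is the order of the progress made in one iteration.

## 4. Main Results: From Two Rollouts to a No-Regret Learner

### 4.1 The Iteration Tunes Its Own Stepsize

We first remove the assumptions $L=\infty$ and $k=1$. The proof is in Appendix B.

**Theorem 1.** *There are $c_0,C>0$ with the following property. Let $M=\infty$, $g^0=0$, and*
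$$\sigma^2D(d+\log L)\le c_0d. \tag{2}$$
*Then every iterate is exactly $g^n=\eta_nX$, and*
$$\eta_n\asymp 1/\sqrt{TD}\qquad\text{for all } n\ge C\bar x/\lambda_0 .$$

For example, take $L=2$, $k=1$ and a small constant $c$. Shared noise with $\sigma=c/\sqrt d$ gives $\eta_n\asymp1/\sqrt{Td}$ after $O(\sqrt d)$ iterations. This is the conclusion of Park et al. (2025), for the same architecture and rewards, with two rollouts in place of infinitely many. Independent noise with $\sigma=c/\sqrt{d+\log T}$ gives $\eta_n\asymp1/\sqrt{T(d+\log T)}$ after $O(T\sqrt d)$ iterations. Neither case needs a stopping rule.

### 4.2 Finite Data and Long-Run Stability

With finitely many scenarios, each fit introduces bias and quadratic terms, which then enter the next training set. The next theorem shows that these errors do not accumulate. For a sufficiently large constant $C_0$, assume
$$\sigma\le\Xi^{-C_0},\qquad \Xi=Td\log(2L). \tag{3}$$

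**Theorem 2.** *Assume (3). There is a stepsize $\eta^\star\asymp1/\sqrt{TD}$, independent of $\mathcal G$ and $g^0$, with the following property. Let $N\ge1$, $\delta\in(0,1)$ and $M\ge\sigma^{-13}\log^5(3N/\delta)$. Suppose that either*

*(a) $\mathcal G$ has a free linear head and $\|g^0\|\le1/8$, or*

*(b) $\mathcal G=\mathcal G_1$ and $\|g^0\|\le\sigma^2$.*

*Then, with probability at least $1-\delta$, every iterate $g^n$ with $\sigma^{-1.02}\le n\le N$ is $\sigma^{1/30}$-close to FTRL with stepsize $\eta^\star$. In particular, its worst-case regret is $O(\sqrt{TD})$.*

For $L=2$ and $\sigma=\Xi^{-C_0}$, polynomially many trajectories therefore give regret $O(\sqrt{T(d+\log T)})$. Multiplying the trained output by the known factor $\sqrt{D/d}$ before projecting gives the minimax order $O(\sqrt{Td})$. In case (a), the initial model may have bias and quadratic parts of constant size, and training removes them. The proof is in Appendix C.

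### 4.3 Training Through the Projection

**Theorem 3.** *Assume (3), and let $\Pi\supseteq\mathbb B$ be any compact convex set. Use $\mathrm{Proj}_\Pi$ in Step 1 and the loss $|\mathrm{Proj}_\Pi(h_t)-y_{\ell,t}|^2$ in Step 3. Let $\mathcal G=\mathcal G_1$, $\|g^0\|\le\sigma^2$, $M=\lceil\sigma^{-14}\rceil$ and $N=\lceil c_2\bar x/\lambda_0\rceil$, where $c_2>0$ is a sufficiently small constant. With probability at least $1-\sigma$, the model $g^N$ is $\sigma^{1/30}$-close to FTRL with a stepsize $\eta\asymp1/\sqrt{TD}$.*

For the ball and independent noise, this procedure is Algorithm 2 of Park et al. (2025) with squared loss and exact minimization. After translating and rescaling within its affine hull, the theorem also covers the simplex with Euclidean projection. The proof is in Appendix D.

### 4.4 The Roles of the Sampler, the Iteration and the Noise Level

**Proposition 1.** *Let $M=\infty$ and let $\sigma>0$ be arbitrary.*

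*(a) For independent noise and $\beta=0$, the zero model is a fixed point for all $L,k$. From any fixed $g^0$, we have $\|g^1\|\to0$ as $L\to\infty$ with $k$ fixed.*

*(b) For either sampler and $g^0=0$, we have $g^1=\eta_1X$ with*
$$|\eta_1|\le C\sqrt{\frac{\log L}{d}}\cdot\frac1{\sqrt{Td}}.$$
*For shared noise and $\beta=0$, as $L\to\infty$ with $k$ fixed, the kept rollouts tend to the best fixed policy $S/|S|$, and $\eta_1\to\mathbb E|\xi_1|/(d\sqrt T)$.*

*(c) For independent noise, $g^0=0$ and $\sigma^2\ge72/(d+\log T)$, every iterate has worst-case regret at least $cT^{7/8}\sqrt{d/\log L}$.*

Part (b) recovers the theorem of Park et al. (2025) as the limit of our first iterate. It also shows that a single iteration needs $L=e^{\Omega(d)}$ to reach their stepsize. Part (a) leaves their regression calculation intact, but shows that it does not describe the limit of their independent sampler. Part (c) shows that, for that sampler and bounded $L$, the largest noise level allowed in Theorem 1 is optimal up to a constant. The proof is in Appendix E.

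## 5. Conclusion, Limitations, and Future Directions

Ranking two perturbed rollouts is enough for linear attention to learn a near-optimal adversarial online algorithm from polynomially many Gaussian scenarios.

Our analysis assumes that each supervised problem is solved exactly. The finite-data theorems need polynomially small noise, and their exponents are far from practical. For a single head they also need a nearly zero initialization. With the projection in the loss, we prove nothing beyond the prescribed stopping time. Convergence to Hedge under a softmax output, and extensions to bandit feedback, are not addressed here.

## Appendix A. Deferred Preliminaries

### A.1 Additional Notation

Write $|F|_T^2=T^{-1}\sum_t|F_t|^2$, and apply $\mathrm{Proj}$ to sequences round by round. Let $P$ be the orthogonal projection onto $\mathcal H$. Since $X_{t+1}\sim\mathcal N(0,(t+\beta t^2/T)I)$, we have $\|X\|\asymp\sqrt{Td}$. Put $u=X/\|X\|$.

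Let $\bar y$ be the average of the kept rollouts from a model $g$, and define
$$\Phi(g)=P\,\mathbb E[\bar y\mid R].$$
Up to a positive factor and an additive constant, the population loss in Step 3 is $\|h-\Phi(g)\|^2$.

Let $\bar\varepsilon$ be the average of the $k$ noise sequences with the largest $\sum_tR_t\cdot\varepsilon_{\ell,t}$, and let $\varepsilon_{\max}=\max_{\ell,t}|\varepsilon_{\ell,t}|$. If no projection is active in Step 1, then $\bar y=g+\sigma\bar\varepsilon$.

Finally, put $Bg=g-\mathrm{Proj}\,g$, and for $x\ge0$ let
$$\omega(x)=\langle u,B(xu)\rangle=\frac1T\sum_t\mathbb E\big[|u_t|(x|u_t|-1)_+\big].$$
The function $\omega$ is continuous and strictly increasing. The function $x-\omega(x)=\langle u,\mathrm{Proj}(xu)\rangle$ is nondecreasing and at most $1$.

### A.2 Standard Estimates

**Selection.** If $Z_1,\dots,Z_L$ satisfy $\mathbb Ee^{sZ_\ell}\le e^{s^2v^2/2}$ for all $s$, then the average $\bar Z$ of any $k$ of them, however chosen, satisfies
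$$|\mathbb E\bar Z|\le\sqrt2\,vJ. \tag{4}$$
Indeed, Jensen's inequality gives $e^{s\mathbb E\bar Z}\le(L/k)e^{s^2v^2/2}$.

**Gaussian tails.** Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^d$. Then $|u_t|$ has the law of $\theta_t\chi/\sqrt d$, where $\theta_t$ increases with $t$ and $\theta_t\asymp1$ for $t>T/2$. For $z,\Lambda\ge0$,
$$\mathbb P\big(\max_t|u_t|>C(1+z/\sqrt d)\big)\le e^{-z^2/2}, \tag{5}$$
$$\mathbb P\big(\chi^2\ge(d+\Lambda)/8\big)\ge ce^{-\Lambda/8}. \tag{6}$$
For (5), Doob's inequality gives $\mathbb E\max_t|X_t|\le C\sqrt{Td}$, and this maximum is $C\sqrt T$-Lipschitz in the underlying standard Gaussians. For (6), use Paley–Zygmund when $\Lambda\le d$, and $\mathbb P(\chi_2^2\ge\Lambda/4)=e^{-\Lambda/8}$ otherwise.

**Projection.** We use the following variant of the Dunkl–Williams (1964) inequality:
$$|\mathrm{Proj}\,z-\mathrm{Proj}\,z'|\le\frac{2|z-z'|}{1+\max(1,|z'|)}. \tag{7}$$
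It is immediate if $|z'|\le1$. For fixed norms, the squares of both sides are affine in $z\cdot z'$, so it suffices to take $z=se$ and $z'=re$ with $|e|=1$ and $r>1$. For $|s|\le1$, the inequality reduces to $(1+s)(r-1)\ge0$. The cases $s>1$ and $s<-1$ are immediate.

**Gaussian polynomials.** A vector-valued polynomial $F$ of degree at most two in Gaussian variables satisfies $\|F\|_{L^p}\le(p-1)\|F\|_{L^2}$ for $p\ge2$ (hypercontractivity; Janson, 1997). A nonzero scalar polynomial $f$ of degree at most four satisfies $\mathbb P(|f|\le\epsilon\|f\|_{L^2})\le C\epsilon^{1/4}$ (Carbery and Wright, 2001).

### A.3 Symmetry and Drift

**Lemma 1.** *Suppose $F$ is square-integrable and $F_t(OR_1,\dots,OR_T)=OF_t(R)$ for every $t$ and every orthogonal $O$. Then $PF=\langle u,F\rangle u$.*

*Proof.* The map $F\mapsto O^\top F(O\,\cdot)$ is unitary and preserves $\mathcal H$, so it commutes with $P$. Hence the kernel of $PF$ satisfies $q(Oz)=Oq(z)$. Taking $O=-I$ shows that $q$ is linear. A matrix commuting with every orthogonal matrix is scalar. ∎

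**Lemma 2.** *For shared noise, or for independent noise with $\beta>0$, we have $\sigma P\,\mathbb E[\bar\varepsilon\mid R]=\lambda u$ with $\lambda\asymp\lambda_0$.*

*Proof.* Let $\kappa$ be the expected average of the largest $k$ among $L$ independent standard normals. By (4), $\kappa\le\sqrt2J$. Taking maxima in $k$ disjoint groups of size $\lfloor L/k\rfloor\ge2$ gives $\kappa\ge cJ$.

Given $R$, the ranking depends on one Gaussian coordinate of each noise sequence, and the orthogonal coordinates keep mean zero. Thus $\mathbb E[\bar\varepsilon\mid R]=\kappa Z$. For shared noise, $Z_t=S/|S|$. For independent noise, $Z_t=R_t/W$ with $W^2=\sum_t|R_t|^2$. By Lemma 1, it remains to prove $\langle X,Z\rangle\asymp a\sqrt{Td}$.

For shared noise, exchangeability gives
$$\langle X,Z\rangle=\frac{T-1}{2T}\,\mathbb E|S|\asymp\sqrt{Td}. \tag{8}$$

For independent noise, put $s=1+\beta$. Then $|S|^2=TsY_1$ and $W^2=sY_1+Y_2$, with independent $Y_1\sim\chi^2_d$ and $Y_2\sim\chi^2_{(T-1)d}$. Also,
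$$2\sum_tX_t\cdot R_t=|S|^2-W^2=(T-1)sY_1-Y_2 .$$
Apply the identity $\mathbb E[\chi_m^2f(\chi_m^2)]=m\,\mathbb Ef(\chi^2_{m+2})$. With an independent $Y_3\sim\chi_2^2$,
$$\langle X,Z\rangle=\frac{(T-1)d}{2T}\,\mathbb E\left[\frac{s}{\sqrt{W^2+sY_3}}-\frac1{\sqrt{W^2+Y_3}}\right].$$
The bracket lies between $\sqrt s-1$ and $s-1$ times $(W^2+Y_3)^{-1/2}$. The expectation of this last quantity has order $(Td)^{-1/2}$. Hence $\langle X,Z\rangle\asymp\sqrt{d/T}$. ∎

## Appendix B. Omitted Proof of Theorem 1

**Step 1. Reducing to one dimension.** For the model $xu$, rotating the rewards and the noise together rotates the rollouts and preserves their ranking. By Lemma 1,
$$\Phi(xu)=\varphi(x)u,\qquad \varphi(x)=\langle u,\bar y\rangle .$$
This model belongs to $\mathcal G$, so it is the unique minimizer. Therefore $g^n=x_nu$ with $x_0=0$ and $x_{n+1}=\varphi(x_n)$. This step holds for all $\sigma$ and $\beta$. Since $\eta_n=x_n/\|X\|$, we must show $x_n\asymp\bar x$.

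**Step 2. Growth away from the boundary.** Fix a large constant $A$ and put $x_-=c_1\bar x$. Let $\mathcal E$ be the event that $x_-\max_t|u_t|>1/2$ or $\sigma\varepsilon_{\max}>1/2$. By (5), we can choose $c_1\le1$ so that the first event has probability at most $e^{-AD}$.

For small $c_0$, condition (2) gives $\sigma^2(D+\log L)\le c_0$ and $\sigma J\le\bar x\le1$. There are at most $L/a\le Le^D$ distinct noise vectors. Each has norm above $1/(2\sigma)$ with probability at most $e^{-1/(32\sigma^2)}$. Thus $\mathbb P(\mathcal E)\le2e^{-AD}$ if $c_0$ is small enough.

For $0\le x\le x_-$, no projection is active outside $\mathcal E$. The fourth moments of $|u|_T$ and $\sigma\varepsilon_{\max}$ are bounded by a constant. Hölder's inequality and Lemma 2 then give $|\varphi(x)-x-\lambda|\le Ce^{-AD/2}$ and $\omega(x)\le Cxe^{-AD/2}$. Since $e^{-D}\le\lambda_0$ and $D\ge2$, a large $A$ yields
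$$|\varphi(x)-x-\lambda|\le\lambda/2,\qquad \omega(x)\le\lambda x/2\qquad(0\le x\le x_-). \tag{9}$$

**Step 3. The iterates do not fall back.** Projection is nonexpansive, so $|\bar y_t-\mathrm{Proj}(xu_t)|\le\sigma\max_\ell|\varepsilon_{\ell,t}|$. For $x\ge x_-$,
$$\varphi(x)\ge x_--\omega(x_-)-C\sigma\sqrt{d+\log L}\ge x_-/2 .$$
The last inequality uses (9) and (2), with $c_0$ small in terms of $c_1$. Hence $x_n$ exceeds $x_-$ within $2x_-/\lambda+1\le C\bar x/\lambda_0$ iterations and never again falls below $x_-/2$. In particular, all $x_n$ are nonnegative.

**Step 4. The iterates do not overshoot.** The map $p\mapsto\mathbb E\,\mathrm{Proj}(p+\sigma\varepsilon)$ is $1$-Lipschitz and vanishes at $0$. So a fixed rollout satisfies $\langle u,y_\ell\rangle\le x-\omega(x)$.

Given $R$, the quantity $T^{-1}\sum_tu_t\cdot y_{\ell,t}$ is $\sigma\sqrt a\,|u|_T$-Lipschitz in the underlying standard Gaussian noise. Gaussian concentration, (4) and $\sigma J\le1$ give
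$$\varphi(x)\le x-\omega(x)+\sqrt{2a}\,\sigma J\le x-\omega(x)+\sqrt{2\lambda_0}\qquad(x\ge0).$$

Put $x_+=C_1\bar x$. By (6), for each $t>T/2$ we have $|u_t|\ge c/\bar x$ with probability at least $c\lambda_0^{1/8}$. For large $C_1$, it follows that
$$\omega(x_+)\ge c(cC_1-1)\lambda_0^{1/8}\ge\max\{\lambda,\sqrt{2\lambda_0}\}. \tag{10}$$
Since $x-\omega(x)$ is nondecreasing, $0\le x\le x_+$ implies $\varphi(x)\le x_+$. Together with Step 3, this proves the theorem. ∎

## Appendix C. Omitted Proof of Theorem 2

Write $A\preceq A'$ if $A\le(\Xi\log(1/\sigma))^CA'$ for a constant $C$ independent of $C_0$. By taking $C_0$ large in (3), each of the finitely many such factors below is at most any prescribed negative power of $\sigma$. In particular, (2) holds, $D\asymp d+\log(1/\sigma)$, and $\sigma\preceq\lambda\preceq\sigma$.

We will use the following *norm equivalence*. For a polynomial of degree at most four in $R$, its $L^2$ norm and its largest coefficient bound each other in the sense of $\preceq$. This holds because the covariance of $R$ lies between $I$ and $(1+\beta)I$. Whitening $R$, and converting between monomials and Hermite polynomials, each cost a factor $(Td)^C$. The same equivalence therefore holds between $\|g\|$ and the largest coefficient of the kernel of $g$.

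**Step 1. An idealized iteration.** Define
$$\Phi_0(g)=P\,\mathrm{Proj}\,g+\lambda u .$$
This map is nonexpansive. By Lemma 1, $\Phi_0(xu)=(x-\omega(x)+\lambda)u$ for $x\ge0$.

Let $x^\star$ solve $\omega(x^\star)=\lambda$, and put $g^\star=x^\star u=\eta^\star X$. Then $g^\star$ is a fixed point of $\Phi_0$. By (9) and (10), $x_-\le x^\star\le x_+$, so $\eta^\star\asymp1/\sqrt{TD}$. Also $x^\star\le1+\lambda\le1.1$.

We use four claims, proved after the main argument. Put
$$\gamma=\sigma^{1.01},\qquad p(g)=\mathbb P\big(\max_t|g_t|>1-\sigma^{1/3}\big).$$

**Claim 1.** *For all $g\in\mathcal H$, we have $\|\Phi_0(g)-g^\star\|\le(1-\gamma)\|g-g^\star\|$.*

**Claim 2.** *For all $g\in\mathcal H$, we have $\|\Phi(g)-\Phi_0(g)\|\preceq\sigma(p(g)+\sigma)^{3/4}$. If $\|g-xu\|\le\sigma^{1/2}$ for some $x\in[0,x^\star]$, then $\|\Phi(g)-\Phi_0(g)\|\le\sigma^{1.74}$.*

**Claim 3.** *If $g\in\mathcal H$ and $\|g-g^\star\|\le x^\star+1/8$, then $\mathbb P\big(\exists t:\ \big||g_t|-1\big|\le\sigma^{1/3}\big)\preceq\sigma^{1/12}$.*

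**Claim 4.** *With probability at least $1-\delta$, the following holds for all $n<N$ and $x\in[\lambda,2]$, where $\rho=\|\Phi(g^n)-xu\|$.*

- *With a free linear head, $\|g^{n+1}-xu\|\le\rho+\sigma^2$.*
- *For $\mathcal G_1$, if $\rho\le\sigma^{0.6}x$, then $\|g^{n+1}-xu\|\le(1+\sigma^{1.1})\rho+\sigma^2$.*

We work on the event of Claim 4.

**Step 2. Convergence in case (a).** Let $r_n=\|g^n-g^\star\|$, so that $r_0\le x^\star+1/8$. We show that $r_n\le x^\star+1/8$ implies
$$r_{n+1}\le(1-\gamma)r_n+\gamma\sigma^{0.04}. \tag{11}$$
This inequality preserves its own hypothesis, so it then holds at every iteration.

First suppose that $\mathbb P(\max_t|g^n_t|>1+\sigma^{1/3})\le\sigma^{1/12}$. Claim 3 gives $p(g^n)\preceq\sigma^{1/12}$, and Claim 2 gives $\|\Phi(g^n)-\Phi_0(g^n)\|\preceq\sigma^{17/16}$. Since $17/16>1.05$, Claims 1 and 4 imply (11).

Otherwise, $\|Bg^n\|^2\ge\sigma^{3/4}/T$, whereas $\|Bg^\star\|^2\le\langle g^\star,Bg^\star\rangle=x^\star\lambda\preceq\sigma$. Firm nonexpansiveness of the projection gives
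$$\|\Phi_0(g^n)-g^\star\|^2\le r_n^2-\|Bg^n-Bg^\star\|^2\le r_n^2-\frac{\sigma^{3/4}}{4T}.$$
As $r_n\le2$, the map $\Phi_0$ reduces the distance by at least $\sigma^{3/4}/(16T)$. The errors in Claims 2 and 4, and the term $\gamma r_n$, are all $\preceq\sigma$. So (11) holds again.

Iterating (11) gives $r_n\le2\sigma^{0.04}$ for $n\ge\sigma^{-1.02}$.

**Step 3. Tracking in case (b).** Let $N_0=\lceil\sigma^{-1.02}\rceil$ and write $\Phi_0^n(0)=\hat x_nu$. The sequence $\hat x_n$ increases from $\hat x_1=\lambda$ to $x^\star$. For $n\le N_0$, Claim 1 gives
$$\hat x_n\ge x^\star\big(1-(1-\gamma)^n\big)\succeq n\sigma^{1.02}.$$
We prove by induction that
$$\|g^n-\hat x_nu\|\le(n+1)\sigma^{1.7}\qquad(n\le\min\{N,N_0\}). \tag{12}$$
This holds at $n=0$. If it holds at $n<\min\{N,N_0\}$, then Claim 2 and nonexpansiveness give
$$\rho:=\|\Phi(g^n)-\hat x_{n+1}u\|\le(n+1)\sigma^{1.7}+\sigma^{1.74}.$$
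Thus $\rho/\hat x_{n+1}\preceq\sigma^{0.68}$, and Claim 4 applies. The next error exceeds $(n+1)\sigma^{1.7}$ by at most
$$N_0\sigma^{2.8}+2\sigma^{1.74}+\sigma^2\le\sigma^{1.7}.$$
This proves (12).

**Step 4. Stability in case (b).** Suppose $N\ge N_0$. By (12) and Claim 1, $\|g^{N_0}-g^\star\|\le\sigma^{2/3}$. If $\|g^n-g^\star\|\le\sigma^{2/3}$, then Claims 1, 2 and 4 give
$$\|g^{n+1}-g^\star\|\le(1-\sigma^{1.01}+\sigma^{1.1})\sigma^{2/3}+3\sigma^{1.74}\le\sigma^{2/3},$$
because $2/3+1.01<1.74$.

In both cases, $\|g^n-g^\star\|\le2\sigma^{0.04}$ throughout the required range. Norm equivalence turns this into $\sigma^{1/30}$-closeness, and (1) gives the regret bound. ∎

### C.1 Proofs of the Claims

We begin with two estimates for $\varrho=|g^\star_T|$. It has the law of $\chi/s$ with $s\asymp\sqrt D$. Let $f$ be its density, and choose a constant $C_2\ge2$ with $\mathbb E[\varrho^2\mathbf 1\{\varrho>C_2\}]\le\sigma^2$. On $[1/2,C_2+1]$,
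$$|(\log f)'(z)|=|(d-1)/z-s^2z|\le CD .$$
So, for a small $\nu=c/D$, the density changes by a factor of at most two over distances up to $2\nu$ in this interval.

The last round contributes the largest term to $\omega(x^\star)=\lambda$. Therefore
$$x^\star\lambda\le\mathbb E[\varrho(\varrho-1)_+]\le Tx^\star\lambda .$$
The upper bound gives
$$\mathbb P(\varrho>1-\nu)\le2\,\mathbb P(\varrho>1+\nu)+\sigma^2\preceq\sigma. \tag{13}$$
The lower bound gives $\int_1^{C_2}f\succeq\sigma$, so $f(z_0)\succeq\sigma$ at some $z_0\in[1,C_2]$. Hence
$$f\succeq\sigma\quad\text{on }\ \mathcal I=[z_0+\nu,z_0+2\nu]. \tag{14}$$

**Proof of Claim 1.** Let $\Delta=g-g^\star$ and $G(z)=\mathbb E[|\Delta_T|^2\mid\varrho=z]$. The scenario $R$ is a linear function of $X_T$ plus an independent Gaussian vector, and the direction of $X_T$ is independent of $\varrho$. Thus $G$ is a polynomial of degree at most four that is nonnegative on $[0,\infty)$. Equivalence of norms on univariate quartics gives
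$$G(z)\le C\big(1+|z-z_0|/\nu\big)^4\,\nu^{-1}\int_{\mathcal I}G .$$
Averaging over $\varrho$ yields $\mathbb E|\Delta_T|^2\preceq\int_{\mathcal I}G$.

If $q$ is the kernel of $\Delta$, then
$$\mathbb E|\Delta_t|^2=(t-1)\,\mathbb E|q(R_1)|^2+(t-1)(t-2)\,\mathbb E\big|\mathbb E[q(R_1)\mid\mu]\big|^2 .$$
This is nondecreasing in $t$, so $\mathbb E|\Delta_T|^2\ge\|\Delta\|^2$.

When $\varrho\in\mathcal I$, inequality (7) multiplies the squared distance at round $T$ by at most $(1+\nu/2)^{-2}\le1-\nu/2$. Elsewhere the projection is nonexpansive. By (14),
$$\|\Delta\|^2-\|\Phi_0(g)-g^\star\|^2\ge\frac{\nu}{2T}\int_{\mathcal I}Gf\succeq\sigma\|\Delta\|^2 .$$
The left side is therefore at least $2\gamma\|\Delta\|^2$. ∎

**Proof of Claim 2.** Put $e=\bar y-\mathrm{Proj}\,g-\sigma\bar\varepsilon$, so that $\Phi(g)-\Phi_0(g)=P\,\mathbb E[e\mid R]$. We always have $|e_t|\le2\sigma\varepsilon_{\max}$. Moreover, $e=0$ if $\max_t|g_t|\le1-\sigma^{1/3}$ and $\varepsilon_{\max}\le\sigma^{-2/3}$.

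The variable $\varepsilon_{\max}$ is independent of $R$, has fourth moment $\preceq1$, and exceeds $\sigma^{-2/3}$ with probability at most $\sigma^2$. Hence
$$\mathbb E|e|_T^{4/3}\preceq\sigma^{4/3}(p(g)+\sigma).$$
For $h\in\mathcal H$, Hölder's inequality and hypercontractivity give $\langle h,e\rangle\le3\|h\|(\mathbb E|e|_T^{4/3})^{3/4}$. This proves the first assertion.

Now suppose $\|g-xu\|\le\sigma^{1/2}$. With probability at least $1-\sigma$, all $|R_t|\preceq1$, and norm equivalence then gives $\max_t|g_t-xu_t|\le\sigma^{1/3}$. Each $x|u_t|$ is stochastically dominated by $\varrho$. By (13),
$$p(g)\le\sigma+T\,\mathbb P(\varrho>1-2\sigma^{1/3})\preceq\sigma .$$
The error is thus $\preceq\sigma^{7/4}$, and hence at most $\sigma^{1.74}$. ∎

**Proof of Claim 3.** By Carbery–Wright and a union bound, it suffices to show that $\epsilon:=\big\||g_t|^2-1\big\|_{L^2}\succeq1$ for each $t$. We may assume $t\ge2$ and $\epsilon\le1$.

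Split $g_t=F_0+F_1+F_2$ into homogeneous parts in $R$. The parts of $|g_t|^2-1$ of degrees $0$, $2$ and $4$ are
$$|F_0|^2-1,\qquad |F_1|^2+2F_0\cdot F_2,\qquad |F_2|^2 .$$
By norm equivalence, each has $L^2$ norm $\preceq\epsilon$. It follows that $\big||F_0|^2-1\big|\preceq\epsilon$, $\mathbb E|F_2|^2\preceq\epsilon$ and $\mathbb E|F_1|^2\preceq\epsilon^{1/2}$.

Let $q$ be the kernel of $g$, and let $g^\circ$ be the model with constant kernel $q(0)$. The nonconstant coefficients of $q$ appear among those of $F_1$ and $F_2$, so $\|g-g^\circ\|\preceq\epsilon^{1/4}$. Also $g^\circ\perp g^\star$, and
$$\|g^\circ\|^2=\frac{(T-1)(2T-1)}6\,|q(0)|^2\ge\frac{|F_0|^2}3 .$$
Since $x^\star\le1.1$, we have $(x^\star+1/8)^2\le(x^\star)^2+0.3$. Therefore
$$\sqrt{(x^\star)^2+|F_0|^2/3}\le\|g^\circ-g^\star\|\le\sqrt{(x^\star)^2+0.3}+\|g-g^\circ\| .$$
As $1/3>0.3$, this forces $\epsilon\succeq1$. ∎

**Proof of Claim 4.** Condition on $g^n$, and write $\phi=\Phi(g^n)$, $g'=g^{n+1}$ and $\iota=\sigma^6$. Let $\langle\cdot,\cdot\rangle_M$ be the empirical inner product on the fresh batch. We first show that, with probability at least $1-\delta/N$, all $h,h'\in\mathcal H$ satisfy
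$$|\langle h,h'\rangle_M-\langle h,h'\rangle|\le\iota\|h\|\|h'\|,\qquad |\langle h,\bar y\rangle_M-\langle h,\phi\rangle|\le\iota\|h\|. \tag{15}$$

Let $m=\dim\mathcal H\le2d^3$. It suffices to achieve accuracy $\iota/m$ on an orthonormal basis. By hypercontractivity and $|\bar y|_T\le1$, each summand has $L^j$ norm at most $Cj^2$ for $j\ge2$. The Marcinkiewicz–Zygmund inequality bounds the $L^j$ norm of each sampling error by $Cj^{5/2}/\sqrt M$. Markov's inequality with $j=\log(2m^2N/\delta)$ proves (15). A union bound covers all $N$ iterations.

On this event the empirical norm is a norm on $\mathcal H$, so a minimizer exists. Since $\mathcal G$ is a cone, $\langle\bar y-g',g'\rangle_M=0$. This gives $\|g'\|_M\le1$, and hence $\|g'\|\le2$. Put $h=xu$ and $r=\|g'-h\|\le4$. Comparing empirical losses through (15) gives $\|g'-\phi\|^2\le\rho^2+16\iota$, so
$$r\le2\rho+4\sigma^3. \tag{16}$$

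Let $w$ be the velocity of any smooth curve in $\mathcal G$ through $g'$. Optimality gives $\langle\bar y-g',w\rangle_M=0$, so $|\langle\phi-g',w\rangle|\le3\iota\|w\|$. Writing $h-g'=w+\zeta$, we obtain
$$r^2=\rho^2-\|\phi-g'\|^2+2\langle\phi-g',w+\zeta\rangle\le\rho^2+\|\zeta\|^2+6\iota\|w\|. \tag{17}$$
With a free linear head, we may take $w=h-g'$ and $\zeta=0$. This proves the first assertion.

For a single head, put $\epsilon=r/x$ and $\eta=x/\|X\|$. By (16), $\epsilon\le3\sigma^{0.6}$. The kernel of $g'/\eta$ can be written as
$$A(z)(\alpha+b\cdot z)=z+E(z),$$
where $A$ is affine, $\alpha^2+|b|^2=1$, and the coefficients of $E$ are $\preceq\epsilon$.

If $b\ne0$, then because $d\ge2$, the hyperplane $\alpha+b\cdot z=0$ contains a point with $|z|=1/|b|\ge1$. At that point $|z|=|E(z)|\preceq\epsilon|z|^2$, so $|b|\preceq\epsilon$. We can therefore rescale the factors so that $\alpha=1$ and still $|b|\preceq\epsilon$. Comparing constant and linear terms shows that the coefficients of $A(z)-z$ are $\preceq\epsilon$.

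Take $w$ to have kernel
$$\eta\big[(z-A(z))(1+b\cdot z)-A(z)(b\cdot z)\big].$$
This is a velocity in $\mathcal G_1$, obtained by varying the two factors. The remainder $\zeta$ has kernel $\eta(A(z)-z)(b\cdot z)$. Thus $\|\zeta\|\preceq x\epsilon^2\preceq\sigma^{0.6}r$, and $\|w\|\le8$. Now (17) gives
$$r^2\le\rho^2+\sigma^{1.1}r^2+48\sigma^6,$$
which implies the second assertion. ∎

## Appendix D. Omitted Proof of Theorem 3

We show that, with high probability, the first $N$ iterations are also iterations of the procedure in Theorem 2(b).

**Step 1. Bounding all samples.** We have $N\preceq1/\sigma$, so $N\le N_0$ and $NM\le\sigma^{-16}$. By (5) and Gaussian tail bounds, with probability at least $1-\sigma/2$ every sampled scenario satisfies
$$\max_t|R_t|\preceq1,\qquad \varepsilon_{\max}\preceq1,\qquad \max_t|u_t|\le C/\bar x .$$
On these scenarios, $|h_t|\preceq\|h\|$ for all $h\in\mathcal H$. With probability at least $1-\sigma/2$, the bounds (15) also hold at every iteration, with $\bar y$ defined by the unit-ball rollouts. We work on both events.

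For small $c_2$, we have $N\lambda\le x_-$. By (9),
$$n\lambda/2\le\hat x_n\le n\lambda\le Cc_2\bar x+\lambda\qquad(n\le N).$$
Suppose (12) holds at iteration $n$. For small $c_2$, we then have $|g^n_t|\le1/4$ on every sampled scenario. No projection is active in the rollouts, for either $\Pi$ or $\mathbb B$. Both procedures therefore keep the same rollouts, and $\|\bar y-g^n\|_M\preceq\sigma$.

**Step 2. The two losses have the same minimizers.** Suppose the projected loss of $h\in\mathcal H$ is at most that of $g^n$. Then $\|\mathrm{Proj}_\Pi h-g^n\|_M\preceq\sigma$.

If $h_t\notin\Pi$, its projection lies on the boundary of $\Pi$, so $|\mathrm{Proj}_\Pi h_t-g^n_t|\ge3/4$. The scenarios on which this happens for some $t$ therefore form a fraction $\preceq\sigma^2$ of the batch. Treating them separately and using (15),
$$\tfrac12\|h-g^n\|^2\le\|h-g^n\|_M^2\preceq\sigma^2+\sigma^2\|h-g^n\|^2 .$$
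Thus $\|h-g^n\|\preceq\sigma$. The same bound is immediate if the unprojected loss of $h$ is at most that of $g^n$.

In either case, $|h_t|\le1/2$ on all samples, so the two losses agree at $h$. They consequently have the same minimizers over $\mathcal G_1$.

**Step 3. Concluding.** The induction proving (12) now applies up to iteration $N$. It gives $\|g^N-\hat x_Nu\|\le\sigma^{2/3}$, where $\hat x_N\asymp N\lambda\asymp\bar x$. Norm equivalence completes the proof. ∎

## Appendix E. Omitted Proof of Proposition 1

**Part (a).** Let $g=0$ and fix $t$. Negate $R_t$ together with $\varepsilon_{\ell,t}$ for all $\ell$. This preserves the joint law, the earlier rewards and the ranking, but negates $\bar y_t$. Hence $\mathbb E[\bar y_t\mid R_1,\dots,R_{t-1}]=0$, and $\Phi(0)=0$.

For general $g$, the rollouts are conditionally i.i.d. given $R$, with support $\mathbb B^T$. As $L\to\infty$, the kept rollouts converge almost surely to the unique maximizer $(R_t/|R_t|)_t$. This sequence is orthogonal to $\mathcal H$, since $R_t$ is symmetric and independent of the past. Bounded convergence gives $\Phi(g)\to0$. As $0\in\mathcal G$, every minimizer has norm at most $2\|\Phi(g)\|$.

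**Part (b).** Step 1 of Appendix B gives $g^1=x_1u$. Each $y_{\ell,t}$ is rotationally invariant, lies in $\mathbb B$, and is independent of $R$. Given $R$, the variable $u_t\cdot y_{\ell,t}$ is therefore sub-Gaussian with parameter $|u_t|/\sqrt d$. Applying (4) in each round gives $|x_1|\le\sqrt{2/d}\,J$, which proves the bound.

With shared noise, the rollouts are constant in time, so the kept ones converge to $S/|S|$. For $\beta=0$, dividing (8) by $\|X\|^2=d(T-1)/2$ gives the stated limit.

**Part (c).** By (6) with $\Lambda=\log T$, we have $\mathbb P(\sigma|\varepsilon|\ge3)\ge cT^{-1/8}$. Since $\mathbb E\,\mathrm{Proj}(\sigma\varepsilon)=0$, inequality (7) gives
$$|\mathbb E\,\mathrm{Proj}(p+\sigma\varepsilon)|\le(1-cT^{-1/8})|p| .$$
Given $R$, Hoeffding's lemma shows that $T^{-1}\sum_tu_t\cdot y_{\ell,t}$ is sub-Gaussian about its mean, with parameter $|u|_T/\sqrt T$. By (4),
$$|x_{n+1}|\le(1-cT^{-1/8})|x_n|+\sqrt{2\log L/T}.$$
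Hence $|x_n|\le CT^{-3/8}\sqrt{\log L}$ and $|\eta_n|\le CT^{-7/8}\sqrt{\log L/d}$ for all $n$.

Now take the constant rewards $R_t=\sqrt d\,e_1$. The policy has norm at most $1/2$ for at least $cT^{7/8}/\sqrt{\log L}$ rounds. Each such round contributes regret at least $\sqrt d/2$, and no round contributes a negative amount. ∎
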